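# Global convergence of the one-dimensional smoothed $l_1$-clustering method for log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $l_1$-clustering method of Sabo, Scitovski and Vazler minimizes a log-sum-exp smoothing of the $k$-medians objective by iterating weighted medians. Its authors left open how to recognize a global minimizer. We settle this question when the data are described by a log-concave density on the line. For every number of centers and every smoothing parameter, the functional then has exactly one local minimizer up to permutation. An explicit test decides whether a stationary point is this minimizer, and the iteration converges to it from any distinct initial centers in the interior of the support. For independent samples from such a density the method is consistent. If the optimal centers are distinct, $O(\ln m)$ steps bring the functional of $m$ data points within $O_P(1)$ of its global minimum. The Least Squares analogue of the uniqueness theorem is false: for every density with bounded support and every sufficiently small smoothing parameter, the number of non-global local minimizers tends to infinity with the number of centers.

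**Key words:** clustering, weighted median, log-concave density, Laplace mixture, EM algorithm, global optimization

**MSC2010:** 62H30, 90C26, 94A29

## 1 Introduction

Center-based clustering methods return stationary points of nonconvex functionals, and it is rarely known whether such a point is optimal. Following the smoothing approach of Kogan [7] and Teboulle [14], Sabo, Scitovski and Vazler [13] group data $a_1,\dots,a_m\in\mathbb R$ around centers $\theta=(c_1,\dots,c_k)$ by minimizing

$$\Phi_{\epsilon,m}(\theta)=-\epsilon\sum_{i=1}^m\ln\sum_{j=1}^k e^{-|c_j-a_i|/\epsilon},\qquad \epsilon>0. \tag{1}$$

In each step they replace every center by a weighted median of the data. This is the EM algorithm [2] for a mixture of Laplace distributions with equal weights and fixed scale. They prove convergence to a stationary point and ask how to test whether it is a global minimizer. Their experiments suggest that starting from the medians of $k$ equal blocks of the data usually succeeds, and that the method depends less on its starting point than the Least Squares (LS) method does.

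Without smoothing, much is known. Finite data on the line can be clustered exactly by dynamic programming [4]. For a log-concave density, the theorems of Fleischer [3], Trushkin [15] and Kieffer [6] give a unique locally optimal quantizer, both for absolute and for squared error. These results depend on the fact that each center interacts only with its neighbours. After smoothing, all centers interact, the mixed second derivatives can have either sign, and optimal centers can coincide. Merging and splitting of centers are familiar from deterministic annealing [12]. Lakshmanan and Pichler [8] prove total collapse under strong smoothing.

The closest global results for EM assume that the data come from a mixture of a prescribed form. Balanced two-component mixtures are treated in [16] for Gaussian components. They are treated in [1] for Laplace and in [10] for log-concave components, in both cases with a weighted mean update. The recent paper [17] covers Gaussian mixtures on the line with free weights. With three equally weighted Gaussian components, non-global local optima already occur [5]. We know of no earlier uniqueness theorem for the smoothed functional that holds for all $k$, all $\epsilon$ and all log-concave densities.

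We prove such a theorem for the $l_1$-distance (Theorem 2), together with an optimality test and global convergence of the weighted median iteration. We also show that it fails for the squared distance, even for the uniform density (Theorem 4). Thus the classical uniqueness theorem, which holds for both distances, survives smoothing for the first and not for the second. Uniqueness and the test concern densities. For finite samples we obtain asymptotic statements (Theorem 3).

Section 2 introduces the functional of a density and its iterative process. Section 3 analyzes the stationary points and proves convergence. Section 4 contains examples and the comparison with the LS method.

## 2 One-dimensional $l_1$-clustering of a density

Let $p$ be a log-concave probability density on $\mathbb R$, with distribution function $P$ and median $\xi$. Let $J$ be the interior of its support. We use the standard facts that $p$ is positive and locally Lipschitz on $J$, that it has finite moments, and that $P$ and $1-P$ are log-concave. The right derivative $\ell=(\ln p)'$ is nonincreasing on $J$.

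The counterpart of (1) is

$$\Phi_\epsilon(\theta)=-\epsilon\int p(x)\ln\sum_{j=1}^k e^{-|c_j-x|/\epsilon}\,dx , \tag{2}$$

and the iterative process of [13] becomes $\theta^{(t+1)}=T(\theta^{(t)})$, where

$$T_j(\theta)=\text{the median of the measure } w_j(x)p(x)\,dx,\qquad w_j(x)=\frac{e^{-|c_j-x|/\epsilon}}{\sum_i e^{-|c_i-x|/\epsilon}} . \tag{3}$$

Put
$$\mathcal C=\{\theta\in\mathbb R^k: c_1\le\dots\le c_k\},\qquad \mathcal C^\circ=\{\theta\in J^k: c_1<\dots<c_k\}.$$
A center is *repeated* if it equals another center.

**Definition 1.** A stationary point of $\Phi_\epsilon$ is *stable* if

$$\int w_jp\,dx\le 2\epsilon\, w_j(c_j)\,p(c_j)\qquad\text{for every repeated center } c_j. \tag{4}$$

It is *regular* if all these inequalities are strict. In particular, a stationary point with distinct centers is regular.

### 2.1 Properties of the functional and of the iterative process

Replacing $p(x)$ by $\epsilon p(\epsilon x)$ reduces everything to $\epsilon=1$, which we assume in all proofs of Sections 2 and 3. Since we shall merge equal centers, we allow arbitrary fixed weights $\mu_j>0$ and write

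$$f(x)=\sum_j\mu_je^{-|x-c_j|},\qquad \Phi(\theta)=-\int p\ln f\,dx,\qquad H(y)=\int e^{-|x-y|}\frac{p(x)}{f(x)}\,dx . \tag{5}$$

Now $w_j=\mu_je^{-|x-c_j|}/f$, and (3) and Definition 1 are understood with these $w_j$. Throughout, $C$ and $\gamma$ denote positive constants whose values may change.

Since $|f'|\le f$, we have $e^{-|x-y|}/f(x)\le 1/f(y)$. This bound justifies the differentiations below by dominated convergence. On $J$,

$$H''=H-2p/f,\qquad |H'|<H. \tag{6}$$

The functional $\Phi$ is $C^1$ on $\mathbb R^k$ and $C^2$ on $J^k$. Its gradient and its Hessian form are

$$\frac{\partial\Phi}{\partial c_j}=-\mu_jH'(c_j),\qquad Q(v)=\int p\,\frac{g^2}{f^2}\,dx-\sum_j\mu_jH''(c_j)v_j^2, \tag{7}$$

where $g(x)=\sum_j\mu_jv_j\operatorname{sign}(x-c_j)e^{-|x-c_j|}$. By (6),
$$\mu_jH''(c_j)=\int w_jp\,dx-2w_j(c_j)p(c_j),$$
so the inequality in (4) says that $H''(c_j)\le0$.

Let $M(y;\theta)\in J$ be the unique root $\zeta$ of
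$$\int\operatorname{sign}(\zeta-x)\,e^{-|x-y|}\frac{p(x)}{f(x)}\,dx=0.$$
Then $T_j(\theta)=M(c_j;\theta)$, and $M$ is $C^1$ by the implicit function theorem. The stationary points of $\Phi$ are exactly the fixed points of $T$, so they lie in $J^k$. At such a point,

$$\frac{\partial M}{\partial y}(c_j;\theta)=\frac{H(c_j)}{H(c_j)-H''(c_j)}, \tag{8}$$

and the denominator is positive by (6).

**Lemma 1.**

(i) *If $T(\theta)\ne\theta$, then $\Phi(T(\theta))<\Phi(\theta)$.*

(ii) *$T$ maps $\mathcal C^\circ$ into itself.*

(iii) *Every orbit starting in $\mathcal C^\circ$ stays in a compact subset of $J^k$.*

*Proof.* (i) This is the usual EM argument [2, 13]. By Jensen's inequality,
$$\Phi(\theta')-\Phi(\theta)\le\sum_j\int w_jp\,\big(|x-c_j'|-|x-c_j|\big)\,dx,$$
and $\theta'=T(\theta)$ is the unique minimizer of the right-hand side.

(ii) If $c_i<c_j$ lie in $J$, then $w_j/w_i$ is nondecreasing and nonconstant on $J$. The normalized distribution function of $w_jp$ is therefore strictly smaller on $J$ than that of $w_ip$. Hence $T_i<T_j$.

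(iii) Put $c_{k+1}=+\infty$ and $y=\min\{(c_j+c_{j+1})/2,\xi\}$. Some center $c_i$ with $i\le j$ is nearest to $y$, so $w_i(y)\ge\min_l\mu_l/\sum_l\mu_l$. As $|(\ln w_i)'|\le2$, we get $w_i\ge\gamma$ on $[y-1,y]$.

Log-concavity of $P$ gives $P(y-u)\le e^{-2p(\xi)u}P(y)$ for $u\ge0$. So there is a $C\geq 1$, independent of $\theta$, such that $w_ip$ has less mass to the left of $y-C$ than on $[y-1,y]$. Consequently
$$T_j\ge T_i\ge\min\{(c_j+c_{j+1})/2,\xi\}-C .$$
Let $L_k=\min\{c_1^{(0)},\xi-C\}$ and $L_j=L_{j+1}-2C$. The inequalities $c_j\ge L_j$ hold initially and are preserved by $T$. An upper bound follows by reflection. Finally, the continuous map $T$ sends bounded sets into compact subsets of $J^k$. $\square$

## 3 Stationary points of the functional $\Phi_\epsilon$

### 3.1 Stationary points with distinct centers

In this subsection $\theta\in\mathcal C^\circ$ is stationary. We shall prove that its Hessian is positive definite. Following Legendre's method in the calculus of variations, we subtract from $Q$ the total differential of a quadratic form, chosen so that every remaining term is nonnegative.

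We call the intervals $(c_j,c_{j+1})$ *gaps*, and the two components of $J\setminus[c_1,c_k]$ *outer intervals*. The jump of a function $X$ at a center is $[X]=X(c_j+)-X(c_j-)$.

Let $\rho=f'/f$. Then $|\rho|<1$ in the gaps, while $\rho=1$ on the left outer interval and $\rho=-1$ on the right one. Moreover,
$$\rho'=1-\rho^2\ \text{ off the centers},\qquad [\rho]=-\kappa_j,\qquad \kappa_j:=2\mu_j/f(c_j).$$
Define on $J$

$$\begin{gathered} z=\tfrac12(fH-f'H'),\qquad n=-\tfrac12fH',\qquad h=p-z,\qquad \tau=p/z,\qquad \eta=\tau-1,\\ s=n/z,\qquad r=1-\rho s,\qquad \omega=\ell z-\rho p,\qquad q=\omega/p . \end{gathered}$$

By (6), $z>0$. Stationarity means that $n(c_j)=0$ for all $j$, so $z$ is continuous.

Derivatives are taken almost everywhere, and $d\ell\le0$ is a Stieltjes measure. Each product differentiated below has at most one discontinuous factor, so the ordinary product rule applies.

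**Lemma 2.** *Off the centers,*

$$z'=\rho p,\qquad n'=h+2\rho n,\qquad H''=\rho H'-2h/f,\qquad r>|s|, \tag{9}$$

$$d\omega=z\,d\ell-(1-\rho^2)p\,dx,\qquad \tau'=\tau\omega/z,\qquad s'=\eta r+\rho s,\qquad r'=-s-\rho\eta r. \tag{10}$$

*Furthermore, $z=P$ on the left outer interval, $z=1-P$ on the right one, and $|\ell|z\le p$ on $J$.*

*Proof.* The identities in (9) follow from $f''=f$ and (6). The inequality follows from $r=fH/(2z)$ and $s=-fH'/(2z)$. Differentiating the definitions and using (9) gives (10).

For $y\le x<c_1$ we have $f(y)=f(x)e^{y-x}$ and $f'(x)=f(x)$. Hence
$$z(x)=\tfrac12f(x)\big(H(x)-H'(x)\big)=f(x)\int_{-\infty}^xe^{y-x}\frac{p(y)}{f(y)}\,dy=P(x).$$
The right outer interval is symmetric. Since $|z'|\le p$, it follows that $z\le\min\{P,1-P\}$ on $J$. Integrating $p(y)\le p(x)e^{\ell(x)(y-x)}$ over a half-line gives $\ell P\le p$ and $-\ell(1-P)\le p$. $\square$

**Lemma 3.** *For each gap $(\alpha,\beta)$ there are points $\alpha\le x_0<x_1\le\beta$ such that $h>0$ on $(x_0,x_1)$ and $h<0$ on $[\alpha,x_0)\cup(x_1,\beta]$. On $(\alpha,x_0)$ the function $q$ is bounded away from zero, and*

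$$s\le0,\qquad 0<q\le1-\rho,\qquad \tau\ge\tfrac12(1+\rho). \tag{11}$$

*The reflected statements hold on $(x_1,\beta)$. In particular, $q<0$ there.*

*Proof.* By (10), $\omega$ is strictly decreasing in the gap. Hence $\tau$ first strictly increases and then strictly decreases, where either part may be absent. By (9), $(n/f^2)'=h/f^2$, so $\int_\alpha^\beta h/f^2\,dx=0$. Since $h=z(\tau-1)$, these two facts give the sign pattern of $h$. They also give $s\le0$ on $(\alpha,x_0)$.

Suppose $x_0>\alpha$. Then $\tau(x_0)=1$ and $\tau>1$ just to the right of $x_0$. Therefore $\omega\ge\omega(x_0+)>0$ on $(\alpha,x_0)$. Lemma 2 gives $q=\ell z/p-\rho\le1-\rho$. On $(\alpha,x_0)$ we thus have
$$(\ln\tau)'=\tau q\le1-\rho=(\ln(1+\rho))'.$$
It follows that $\tau/(1+\rho)\ge1/(1+\rho(x_0))\ge1/2$.

The reflection $x\mapsto-x$ changes the signs of $\rho,\ell,n,s,\omega,q$ and preserves $p,z,h,\tau,r$. This gives the last assertion. $\square$

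The next lemma contains the main estimate. In each gap define

$$D=p+2hr+(1-\rho^2)ps^2-2\tau\omega sr,\qquad U=\begin{cases}h/q,&h<0,\\ -2hsr,&h\ge0.\end{cases} \tag{12}$$

By Lemma 3, $U$ has bounded variation. It is continuous at $x_0$ and $x_1$ when these points lie inside the gap. Its limit at an endpoint of the gap is zero if $h\ge0$ there, because $s$ vanishes at the centers.

**Lemma 4.** *In each gap the measure $D\,dx-dU+4\rho U\,dx$ is nonnegative and not zero.*

*Proof.* On $(x_0,x_1)$ we have $U=-2\eta nr$. From (9) and (10),
$$(nr)'-4\rho nr=z(\eta r^2-2\rho sr-s^2),$$
and so
$$U'-4\rho U=-2\tau\omega sr-2h(\eta r^2-2\rho sr-s^2).$$
Substituting $p=z(1+\eta)$, $h=z\eta$ and $\rho s=1-r$, we obtain
$$D-U'+4\rho U=z\big(1+(1-\rho^2)s^2+\eta(3r^2-s^2)+2\eta^2r^2\big).$$
This is at least $z>0$, because $\eta>0$ and $r>|s|$.

By reflection it remains to consider $(\alpha,x_0)$, where $U=hp/\omega$. Here
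$$(hp)'=p(\omega+2\ell h),\qquad d(1/\omega)\ge(1-\rho^2)\,p\,\omega^{-2}dx .$$
Since $h<0$, it follows that
$$dU-4\rho U\,dx\le(p+h\Lambda)\,dx,\qquad \Lambda:=\frac{2\ell-4\rho}{q}+\frac{1-\rho^2}{q^2}.$$
Put $\delta=1-\tau$, $\sigma=-s$ and $u=(1-\rho)/q$. By (11),
$$0<\delta\le\tfrac12(1-\rho),\qquad \sigma\ge0,\qquad u\ge1.$$
We must prove nonnegativity of

$$\frac{D-p-h\Lambda}{z}=\delta(\Lambda-2)-2\delta\rho\sigma+(1-\rho^2)\tau\sigma^2+2\tau^2q\sigma r. \tag{13}$$

Using $\ell=\tau(q+\rho)$, we find
$$(1-\rho)(\Lambda-2)=(1-\rho-2\delta)+(u-1)\big((1+\rho)(u-1)+2(1-\rho\delta)\big)\ge u-1,$$
where the inequality uses $\rho\delta\le1/2$. If $\rho\le0$, all four terms of (13) are now nonnegative.

Let $\rho>0$. Then $r\ge1$, $\tau\ge1/2\ge\delta$ and $\tau^2\ge(1+\rho)^2/4\ge\rho$. If $u\le2$, then $q\ge(1-\rho)/2\ge\delta$, so the fourth term of (13) is at least $2\delta\rho\sigma$. If $u>2$, the first and third terms add up to at least
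$$\frac{\delta}{1-\rho}+(1-\rho^2)\tau\sigma^2\ge2\sigma\sqrt{\delta\tau(1+\rho)}\ge2\delta\rho\sigma .$$
In both cases (13) is nonnegative. $\square$

**Theorem 1.** *Let $p$ be log-concave and let $\mu_1,\dots,\mu_k>0$. At every stationary point of $\Phi$ with distinct centers, the Hessian is positive definite.*

*Proof.* We may assume that the centers are ordered. Given $v\in\mathbb R^k$, put $b=\sum_jv_jw_j$. This function is continuous, and it is constant on each outer interval. We have $(fb)'=-g$, and $(fb)''=fb$ off the centers. Also $[(fb)']=-2\mu_jv_j$. Hence
$$g/f=-(b'+\rho b),\qquad b''=-2\rho b',\qquad v_j=b(c_j)-[b']/\kappa_j .$$
By (7) and (9),

$$Q(v)=\int p\,(b'+\rho b)^2dx+\sum_j\kappa_jh(c_j)v_j^2. \tag{14}$$

Set $U=0$ on the outer intervals and define
$$W=W_0b^2+2W_1bb'+(\omega s^2+U)b'^2,$$
where
$$W_0=\ell z-\rho h+(1-\rho^2)n,\qquad W_1=(\ell-\rho)n-h.$$
We compare each part of (14) with the corresponding increment of $W$.

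*Gaps.* From (9), (10) and $(\ell-\rho)z=\omega+\rho h$ we get
$$\begin{aligned} dW_0&=z\,d\ell+\rho^2p\,dx,\\ dW_1+(W_0-2\rho W_1)\,dx&=n\,d\ell+\rho p\,dx,\\ d(\omega s^2)+(2W_1-4\rho\omega s^2)\,dx&=zs^2d\ell+(p-D)\,dx. \end{aligned}$$
Together with $b''=-2\rho b'$, these identities give

$$p(b'+\rho b)^2dx-dW=-z(b+sb')^2d\ell+b'^2\,(D\,dx-dU+4\rho U\,dx). \tag{15}$$

Both terms on the right are nonnegative, the second by Lemma 4.

*Centers.* At $c_j$ we have $n=s=0$, and therefore

$$\kappa_jhv_j^2-[W]=-[\ell]zb^2+\Big(\frac{h\,[b']^2}{\kappa_j}-[Ub'^2]\Big). \tag{16}$$

The first term is nonnegative. If $h(c_j)\ge0$, then $U$ has limit zero on both sides, so the second term is nonnegative too.

Let $h(c_j)<0$, and denote one-sided limits by the subscripts $\pm$. We have $q_+\ge0\ge q_-$. On the side of a gap the inequality is strict, by Lemma 3. On the side of an outer interval it follows from $|\ell|z\le p$, and there $b'=0$. Moreover,
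$$q_++|q_-|=\kappa_j+[\ell]z/p\le\kappa_j.$$
Omitting any term that belongs to an outer interval, the Cauchy–Schwarz inequality gives
$$-[Ub'^2]=|h|\Big(\frac{(b'_+)^2}{q_+}+\frac{(b'_-)^2}{|q_-|}\Big)\ge\frac{|h|\,[b']^2}{\kappa_j}.$$
So the second term of (16) is again nonnegative.

*Outer intervals.* By Lemma 2,

$$\begin{aligned} \int_{-\infty}^{c_1}p(b'+\rho b)^2dx-W(c_1-)&=\big((p-\ell z)b^2\big)(c_1-)\ge0,\\ \int_{c_k}^{\infty}p(b'+\rho b)^2dx+W(c_k+)&=\big((p+\ell z)b^2\big)(c_k+)\ge0. \end{aligned} \tag{17}$$

Integrate (15) over the gaps and add (16) and (17). All terms involving $W$ cancel, and we obtain $Q(v)\ge0$.

Suppose that $Q(v)=0$. In each gap $f^2b'$ is constant, so Lemma 4 and (15) force $b'=0$. Thus $b$ is constant and $v_j=b$ for every $j$. If $b\ne0$, then (15) and (16) force $d\ell=0$ on $[c_1,c_k]$, while (17) forces $\ell(c_1-)>0>\ell(c_k+)$. This is impossible, so $v=0$. $\square$

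### 3.2 Stationary points with repeated centers

Suppose a stationary point has blocks of equal centers. Replace each block by one center carrying the total weight of the block. This does not change $f$ or $H$, so it produces a stationary point with distinct centers of a *merged* functional. Section 3.1 applies to that point.

**Lemma 5.** *A stationary point $\hat\theta$ is a local minimizer of $\Phi$ if and only if it is stable, and then it is a strict local minimizer. If it is regular, its Hessian is positive definite.*

*Proof.* For $v\in\mathbb R^k$, let $\bar v$ be obtained by replacing each coordinate by the $\mu$-weighted mean over its block. The function $g$ in (7) is the same for $v$ and $\bar v$. Hence
$$Q(v)=Q(\bar v)-\sum_j\mu_jH''(\hat c_j)(v_j-\bar v_j)^2 .$$
By Theorem 1, $Q(\bar v)>0$ for $\bar v\neq0$. So local minimizers are stable, and regular points have a positive definite Hessian.

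Now let $\hat\theta$ be stable. We first show that near each repeated center $c$,

$$H''(y)\le C(y-c)^2. \tag{18}$$

This is clear if $H''(c)<0$. If $H''(c)=0$, then $H'(y)=O((y-c)^2)$, because $H''$ is locally Lipschitz. Also $h(c)=0$, and $h\ge0$ near $c$. In an adjacent gap this follows from Lemma 3. In an adjacent outer interval it follows from the monotonicity of $p/P$ or $p/(1-P)$. The formula for $H''$ in (9) now gives (18).

For small $v$ put $\theta=\hat\theta+v$, $\bar\theta=\hat\theta+\bar v$ and $\delta=\max_j|v_j-\bar v_j|$. Let $\tilde f$ belong to $\theta$, and let $\bar f,\bar H$ belong to $\bar\theta$. We have $|\ln(\tilde f/\bar f)|\le\delta$, and $-\ln(1+u)\ge-u+u^2/4$ for $|u|\le1/2$. Therefore

$$\Phi(\theta)-\Phi(\bar\theta)\ge-\sum_j\mu_j\big(\bar H(c_j)-\bar H(\bar c_j)\big)+\frac14\int p\,\Big(\frac{\tilde f}{\bar f}-1\Big)^2dx. \tag{19}$$

Only repeated centers contribute to the sum, and its first-order Taylor terms cancel within each block. By (6), $\bar H''=H''+O(\|\bar v\|)$ uniformly near the centers. By (18), the sum is thus at most $C\delta^2(\|\bar v\|+\delta^2)$.

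To estimate the integral, evaluate $\tilde f-\bar f$ at the mean position of a block in which $\delta$ is attained. That block contributes at most $-\gamma\delta$, and the other blocks contribute $O(\delta^2)$. Since $\tilde f-\bar f$ has Lipschitz constant at most $2\sum_j\mu_j$, the integral in (19) is at least $\gamma\delta^3$.

Finally, Theorem 1 for the merged functional gives $\Phi(\bar\theta)-\Phi(\hat\theta)\ge\gamma\|\bar v\|^2$. Altogether,
$$\Phi(\theta)-\Phi(\hat\theta)\ge\gamma\|\bar v\|^2+\gamma\delta^3-C\delta^2\|\bar v\|-C\delta^4 .$$
As $C\delta^2\|\bar v\|\le\frac\gamma2\|\bar v\|^2+C'\delta^4$, the right-hand side is positive for small $v\ne0$. $\square$

### 3.3 Convergence to the global minimizer

We need a standard property of continuous descent maps. A strict local minimizer $\hat\theta$ has arbitrarily small open neighbourhoods $V$ with $T(V)\subset V$. Indeed, take a small open ball $B$ around $\hat\theta$ on whose closure $\hat\theta$ is the only minimizer, and put
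$$V=\{\theta\in B:\Phi(\theta)<\Phi(\hat\theta)+\gamma\}.$$
For small $\gamma$, continuity gives $\overline V\subset B$ and $T(\overline V)\subset B$, and Lemma 1(i) gives $T(V)\subset V$. If $B$ contains no other stationary point, then even $T(\overline V)\subset V$. We call $V$ a *trapping neighbourhood*.

**Proposition 1.** *For arbitrary positive weights, $\mathcal C$ contains exactly one stable stationary point of $\Phi$, and every orbit starting in $\mathcal C^\circ$ converges to it.*

*Proof.* We use induction on $k$. For $k=1$ the map $T$ is constant and equal to $\xi$.

Let $k\ge2$. A stationary point in $\mathcal C$ with repeated centers gives a stationary point with distinct centers, hence a stable one, of a merged functional with fewer centers. By induction, there is at most one such point for each division of $\{1,\dots,k\}$ into consecutive blocks. The stationary points in $\mathcal C^\circ$ are isolated by Theorem 1. So $\mathcal C$ contains at most countably many stationary points.

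Consider an orbit starting in $\mathcal C^\circ$. By Lemma 1, its set of accumulation points is compact and $T$-invariant, and $\Phi$ is constant on it. Hence it consists of fixed points, and $\|\theta^{(t+1)}-\theta^{(t)}\|\to0$. This makes the set of accumulation points connected. Being countable, it is a single point $\hat\theta$.

Suppose that $\hat c_j=\hat c_{j+1}$ and $H''(\hat c_j)>0$. By (8), $\partial M/\partial y>1$ near $(\hat c_j;\hat\theta)$. The mean value theorem then shows that the positive differences $c^{(t)}_{j+1}-c^{(t)}_j$ eventually increase, although they tend to zero. This contradiction shows that $\hat\theta$ is stable.

Let $\theta^\star$ be a stationary point in $\mathcal C^\circ$ if there is one. Otherwise $\mathcal C$ contains only finitely many stationary points, and we let $\theta^\star$ be any stable one. In both cases $\theta^\star$ is a strict local minimizer, by Lemma 5, and it is isolated among the stationary points in $\mathcal C$. A small trapping neighbourhood shows that the set $\mathcal B$ of points of $\mathcal C^\circ$ whose orbits converge to $\theta^\star$ is open and nonempty.

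Every other stable point in $\mathcal C$ has a trapping neighbourhood whose closure excludes $\theta^\star$. The points of $\mathcal C^\circ$ whose orbits enter it form a nonempty open set disjoint from $\mathcal B$. Together with $\mathcal B$, these sets cover $\mathcal C^\circ$. Since $\mathcal C^\circ$ is connected, there is no other stable point, and $\mathcal B=\mathcal C^\circ$. $\square$

**Theorem 2.** *Let $p$ be a log-concave density on $\mathbb R$, and let $k\ge1$ and $\epsilon>0$ be arbitrary. Then:*

(i) *Up to permutation of the centers, $\Phi_\epsilon$ has exactly one local minimizer $\theta^\star\in\mathcal C$, and it is the global minimizer.*

(ii) *A stationary point is a global minimizer if and only if it satisfies* (4). *In particular, every stationary point with distinct centers is a global minimizer.*

(iii) *The iterative process* (3) *converges to $\theta^\star$ from every $\theta^{(0)}\in\mathcal C^\circ$.*

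(iv) *$\mathcal C$ contains at most $2^{k-1}$ stationary points, at most one for each pattern of coinciding centers.*

*Proof.* Apply Proposition 1 with $\mu_j=1$, so that $\Phi$ is symmetric. This gives (iii). Together with Lemma 5 it shows that the local minimizers, the stable points and the permutations of $\theta^\star$ are the same points.

By (iii) and Lemma 1(i), $\Phi\ge\Phi(\theta^\star)$ on $\mathcal C^\circ$. By continuity and symmetry this holds on $J^k$. It then holds on $\mathbb R^k$, since $T(\theta)\in J^k$ and $\Phi(T(\theta))\le\Phi(\theta)$. This proves (i) and (ii). Proposition 1 applied to the merged functionals gives (iv). $\square$

**Remark 1.** Every minimizing sequence in $\mathcal C$ converges to $\theta^\star$. To see this, pass to a subsequence along which each center converges in $[-\infty,+\infty]$. If all centers escape, then $\Phi_\epsilon\to+\infty$. If only some do, the limit of $\Phi_\epsilon$ is the functional of the remaining centers. That value is not minimal, since putting the lost centers back anywhere strictly lowers it. So no center escapes, and the limit is $\theta^\star$.

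Let $\Phi_0(\theta)=\int\min_j|c_j-x|\,p(x)\,dx$, and let $d_k$ be its infimum over $k$ centers.

**Corollary 1.** *Let $p$ be log-concave and $k\ge2$.*

(i) *The minimizer $\theta^\star$ depends continuously on $\epsilon>0$.*

(ii) *$\theta^\star=(\xi,\dots,\xi)$ if and only if $2\epsilon p(\xi)\ge1$.*

(iii) *$\Phi_0(\theta^\star)\le d_k+\epsilon\ln k$. The centers of $\theta^\star$ are distinct whenever $\epsilon\ln k<d_{k-1}-d_k$.*

*Proof.* The derivative of $\Phi_\epsilon$ in $\epsilon$ is $\int p\sum_jw_j\ln w_j\,dx\in[-\ln k,0]$. With Remark 1 this gives (i). It also gives $\Phi_0-\epsilon\ln k\le\Phi_\epsilon\le\Phi_0$, as in [13, Theorem 1]. Then (iii) follows, because a repeated center implies $\Phi_0\ge d_{k-1}$. For (ii), apply (4) at the stationary point $(\xi,\dots,\xi)$, where $w_j=1/k$. $\square$

### 3.4 The algorithm on a finite sample

Let $a_1,a_2,\dots$ be independent with density $p$. Let $P_m$ be the empirical distribution function of the first $m$ of them, and put $\Delta_m=\sup|P_m-P|$. Algorithm 1 of [13] iterates the map $T^{[m]}$ obtained from (3) by replacing $P$ with $P_m$. Any choice of the weighted median is allowed. Denote the iterates by $\theta_m^{(t)}$, and let $\hat\theta_m\in\mathcal C$ be a global minimizer of (1).

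We assume that $\theta_m^{(0)}\to\theta^{(0)}\in\mathcal C^\circ$ almost surely. The initial approximation recommended in [13] has this property, since the medians of $k$ equal blocks converge to the quantiles of orders $(2j-1)/(2k)$.

**Theorem 3.** *Let $p$ be log-concave and let $k$ and $\epsilon$ be fixed. Under the preceding assumptions, the following hold almost surely.*

(i) *$\hat\theta_m\to\theta^\star$. For every $\delta>0$ there are $t_0$ and $m_0$ such that $\|\theta_m^{(t)}-\theta^\star\|\le\delta$ for all $t\ge t_0$ and $m\ge m_0$.*

(ii) *If $\theta^\star$ is regular, there are $C$ and $\lambda<1$, depending only on $p,k,\epsilon,\theta^{(0)}$, such that for all large $m$ and all $t$,*
$$\|\theta_m^{(t)}-\theta^\star\|\le C(\lambda^t+\Delta_m),\qquad \Phi_{\epsilon,m}(\theta_m^{(t)})-\min\Phi_{\epsilon,m}\le Cm(\lambda^t+\Delta_m)^2 .$$

Since $\Delta_m=O_P(m^{-1/2})$, in the regular case $O(\ln m)$ steps bring (1) within $O_P(1)$ of its global minimum.

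*Proof.* The function $w_j$ takes values in $[0,1]$, is nondecreasing to the left of $c_j$, and is nonincreasing to the right. So $\operatorname{sign}(\zeta-x)w_j(x)$ has total variation at most $4$ in $x$. Its integrals with respect to $P_m$ and $P$ therefore differ by at most $4\Delta_m$.

The integral with respect to $P$ has $\zeta$-derivative $2w_j(\zeta)p(\zeta)$. This is bounded below near $\zeta=T_j(\theta)$, uniformly for $\theta$ in a compact set. Thus, on compact sets and for small $\Delta_m$,

$$\|T^{[m]}(\theta)-T(\theta)\|\le C\Delta_m. \tag{20}$$

Taking $\zeta=c_j$ shows that $R_m=\Phi_{\epsilon,m}/m-\Phi$ is $4\Delta_m$-Lipschitz in each coordinate. Also, $\ln f$ is $1$-Lipschitz in $x$, so $\sup|R_m|\le\int|P_m-P|\,dx$. This integral and $\Delta_m$ tend to zero almost surely.

(i) The points $\hat\theta_m$ form a minimizing sequence for $\Phi$, so Remark 1 applies. By Theorem 2(iv), $\theta^\star$ has arbitrarily small trapping neighbourhoods with $T(\overline V)\subset V$. The $T$-orbit of $\theta^{(0)}$ enters $V$ at some time $t_0$. By (20), for large $m$ the sample orbit is also in $V$ at time $t_0$ and stays there.

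(ii) Let $S=\operatorname{diag}\big(2w_j(c_j)p(c_j)\big)$ at $\theta^\star$. Implicit differentiation gives $T'(\theta^\star)=I-S^{-1}\nabla^2\Phi(\theta^\star)$. By (6), (7) and the Cauchy–Schwarz inequality,
$$v^TSv-Q(v)=\int p\,\Big(\sum_jw_jv_j^2-\frac{g^2}{f^2}\Big)dx\ge0 .$$
By Lemma 5, $Q$ is positive definite. So the eigenvalues of $T'(\theta^\star)$ lie in $[0,1)$, and $T$ is a contraction near $\theta^\star$ in the norm defined by $S$. With (i) and (20), this proves the first bound.

For large $m$,
$$\gamma\|\hat\theta_m-\theta^\star\|^2\le\Phi(\hat\theta_m)-\Phi(\theta^\star)\le R_m(\theta^\star)-R_m(\hat\theta_m)\le C\Delta_m\|\hat\theta_m-\theta^\star\|,$$
so $\|\hat\theta_m-\theta^\star\|\le C\Delta_m$. The second bound now follows from
$$\frac{\Phi_{\epsilon,m}(\theta_m^{(t)})-\Phi_{\epsilon,m}(\hat\theta_m)}{m}\le\Phi(\theta_m^{(t)})-\Phi(\theta^\star)+C\Delta_m\|\theta_m^{(t)}-\hat\theta_m\|,$$
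since $\Phi(\theta)-\Phi(\theta^\star)\le C\|\theta-\theta^\star\|^2$ on bounded sets. $\square$

## 4 Examples and comparison with the Least Squares method

**Example 1.** Let $p$ be uniform on $[-L,L]$ and let $k=2$. For $0<c<L$, the point $(-c,c)$ is stationary exactly when
$$(L-c)\tanh(c/\epsilon)=c.$$
If $\epsilon<L$, this equation has a root in $(0,L)$, and Theorem 2(ii) certifies it as globally optimal. If $\epsilon\ge L$, the global minimizer is $(0,0)$, by Corollary 1.

**Example 2.** Log-concavity cannot simply be omitted. Put masses $0.25$, $0.4$ and $0.35$ at $-1$, $0$ and $1$, and let $k=2$. Then $(-1,0)$ is a strict local minimizer of $\Phi_0$ with value $0.35$, while $\Phi_0(0,1)=0.25$. Replacing the atoms by narrow bumps and taking $\epsilon$ small changes the functional uniformly little. Hence a non-global local minimizer persists.

We now turn to the LS functional of [7, 14],
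$$F_\epsilon(\theta)=-\epsilon\int p(x)\ln\sum_{j=1}^ke^{-(c_j-x)^2/\epsilon}\,dx .$$
Its iterative process replaces each center by the corresponding weighted mean. This map is continuous, does not increase $F_\epsilon$, and fixes stationary points.

The proof below starts from the known fact that the optimal mixing measure is discrete [9, 11]. Centers then get caught near its atoms in wrong proportions.

**Theorem 4.** *Let $p$ be any density with bounded support, and let $0<\epsilon<2\operatorname{Var}(p)$. There are an integer $N\ge2$ and a constant $\gamma>0$, depending only on $p$ and $\epsilon$, such that for all sufficiently large $k$:*

(i) *$F_\epsilon$ has at least $\gamma k^{N-1}$ local minimizers, different up to permutation, at which $F_\epsilon\ge\min F_\epsilon+\gamma$.*

(ii) *Each of them has a neighbourhood from which the LS process never attains a value below $\min F_\epsilon+\gamma$.*

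*Moreover, $N\to\infty$ as $\epsilon\to0$.*

*Proof.* Let $I$ be the convex hull of the support and $K(x)=e^{-x^2/\epsilon}$. For probability measures $G$ on $I$, put
$$\mathcal L(G)=-\epsilon\int p\ln(K*G)\,dx,\qquad H_G(y)=\int\frac{K(x-y)\,p(x)}{(K*G)(x)}\,dx .$$
Then $F_\epsilon(\theta)=\mathcal L(G_\theta)-\epsilon\ln k$, where $G_\theta$ puts mass $1/k$ at each center.

By weak compactness, $\mathcal L$ has a minimizer $G^\star$. Strict convexity of $-\ln$ determines $K*G^\star$ on a set of positive measure. Analyticity determines it everywhere, and the Fourier transform shows that $G^\star$ is unique.

The first-order condition says that $H_{G^\star}\le1$ on $I$, with equality on the support of $G^\star$. This function is analytic and vanishes at infinity. Its derivative is positive at the left end of $I$ and negative at the right end. So $G^\star$ consists of finitely many atoms $y_1,\dots,y_N$ in the interior of $I$. Denote their masses by $g_1,\dots,g_N$.

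If $N=1$, then $H_{G^\star}'(y_1)=0$ makes $y_1$ the mean of $p$, and
$$0\ge H_{G^\star}''(y_1)=4\operatorname{Var}(p)/\epsilon^2-2/\epsilon .$$
This contradicts our assumption, so $N\ge2$. Let $E_j>0$ be the optimal $j$-means cost of $p$. For every $j$ we have $E_N\le\mathcal L(G^\star)\le E_j+\epsilon\ln j$. Since $E_j\to0$, it follows that $N\to\infty$ as $\epsilon\to0$.

Choose disjoint closed intervals $I_i\subset I$ with $y_i$ in their interiors, and $\nu>0$, such that $H_{G^\star}\le1-3\nu$ at all their endpoints. Fix a small $\delta\in(0,\min_i g_i)$ and consider positive integers $k_1,\dots,k_N$ with

$$\sum_ik_i=k,\qquad \delta/2\le\max_i|k_i/k-g_i|\le\delta. \tag{21}$$

For large $k$ there are at least $\gamma k^{N-1}$ choices. For each of them, let $\theta$ minimize $F_\epsilon$ on the box $I_1^{k_1}\times\dots\times I_N^{k_N}$.

Comparison with the configuration that has $k_i$ centers at $y_i$ shows that $\mathcal L(G_\theta)-\mathcal L(G^\star)$ is small when $\delta$ is small, uniformly in $k$. By compactness and uniqueness of $G^\star$, we can therefore fix $\delta$ so that $|H_{G_\theta}-H_{G^\star}|\le\nu$ on $I$.

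Suppose that a center lies at an endpoint $y$ of $I_i$. Since $K*G$ is uniformly bounded below on $I$, moving this center to $y_i$ changes $F_\epsilon$ by
$$-\frac\epsilon k\big(H_{G_\theta}(y_i)-H_{G_\theta}(y)\big)+O(k^{-2})\le-\frac{\epsilon\nu}k+O(k^{-2}).$$
This is negative for large $k$, a contradiction. Hence all minimizers on the box are interior points, and so they are local minimizers on $\mathbb R^k$. Different choices in (21) give minimizers that are not permutations of one another.

The measures supported on $\bigcup_i I_i$ with $\max_i|G(I_i)-g_i|\ge\delta/2$ form a compact set that does not contain $G^\star$. On this set $\mathcal L\ge\mathcal L(G^\star)+2\gamma$, for a suitable $\gamma$. On the other hand, $\min_\theta\mathcal L(G_\theta)\to\mathcal L(G^\star)$ as $k\to\infty$. Thus, for large $k$, we have $F_\epsilon\ge\min F_\epsilon+\gamma$ on every one of our boxes. This proves (i).

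The minimizers on a box form a compact set of fixed points in its interior. As in Section 3.3, a sufficiently low sublevel set within the box is an invariant open neighbourhood of this set. This proves (ii). $\square$

## 5 Conclusions

For log-concave densities on the line, the question of [13] has a complete answer: a stationary point is globally optimal exactly when it satisfies (4), and the weighted median process reaches the optimum from any distinct initial centers in $J$. Theorem 3 justifies the recommended initial approximation asymptotically, for samples from these densities.

For a log-concave density with bounded support, $\epsilon<2\operatorname{Var}(p)$ and large $k$, Theorems 2 and 4 also give a precise form to the advantage over the LS method observed in [13]. Initial centers drawn independently and uniformly from the support lead the $l_1$-process to its global minimizer with probability one. The LS process fails from such a start with positive probability.

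We do not obtain an exact optimality test for an arbitrary finite data set, and the constants in Theorem 3 are not explicit. It would be useful to determine their dependence on $k$ and $\epsilon$, and to bound the number of local minimizers for mixtures of several log-concave densities.
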